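# Polylogarithmic Regret Is Generic in Constrained Online Convex Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

In constrained online convex optimization with first-order feedback, the learner must stay inside an unknown convex set while observing the cost and the constraint only at the points it plays. The minimax regret is of order $\sqrt T$. We show that instances forcing this rate are exceptional. Fix any convex constraint with a known strictly feasible point and any sequence of Lipschitz convex costs, and add the same linear function $\langle v,\cdot\rangle$ to every cost. We give one algorithm, feasible in every round and not told $v$, whose regret is $O(\log^6T)$ for almost every $v$. No smoothness, curvature or stationarity is assumed. The tilts $v\in\mathbb R^d$ on which its regret exponent is at least $a$ form a set of Hausdorff dimension at most $d-2a$. This bound is optimal for every $a\in(0,1/2]$, even among learners with full information. The upper bounds follow from a data-dependent guarantee in which regret is controlled by how flat the cumulative costs of a few fixed blocks of rounds are near their minimizers. No deterministic first-order learner has this guarantee.

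## 1 Introduction

In constrained online convex optimization (OCO), a learner plays points $x_t$ in a set $\mathcal X=\{x:g(x)\le0\}$ against convex costs $f_t$, and competes with the best fixed feasible point. When $g$ models a safety requirement, the learner may see only its value and one subgradient at $x_t$, and no violation is acceptable.

With projections, online gradient descent (OGD) has $O(\sqrt T)$ regret (Zinkevich, 2003). Mahdavi et al. (2012) replaced projections by first-order constraint feedback, at the price of violations. Hutchinson and Alizadeh (2025) removed the violations with Polyak feasibility steps (OGD-PFS). Zhang (2026) then observed that the resulting bound is loose outside a degenerate case. That paper subtracts a *Polyak correction* from the bound and asks whether regret can be constant when the costs keep pushing against the constraint. The correction is known only after the run, so it does not say in advance which instances have a better rate.

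In this paper, we determine how many instances do. Given an arbitrary sequence of convex functions $h_t$, consider the $d$-parameter family
$$f_t(x)=h_t(x)+\langle v,x\rangle. \tag{1}$$
We call $v$ the *tilt*. For every constraint and every sequence $(h_t)$, our algorithm has polylogarithmic regret for almost every tilt, and
$$\dim_H\Big\{v:\ \limsup_{T\to\infty}\frac{\log\max\{1,\mathbb E\,\mathrm{Reg}_T\}}{\log T}\ge a\Big\}\le d-2a,\qquad 0<a\le\tfrac12. \tag{2}$$

**Table 1.** Comparison of regret rates. Only the dependence on $T$ is shown.

| Reference | Costs | Further hypothesis | Access to $\mathcal X$ | Regret |
|---|---|---|---|---|
| Hutchinson and Alizadeh (2025); Zhang (2026) | arbitrary convex | none | first-order | $\sqrt T$ |
| Hazan et al. (2007) | strongly convex or exp-concave | none | known | $\log T$ |
| Huang et al. (2017) | linear | curved set and drift | known | $\log T$ |
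| Koolen et al. (2016); Tsuchiya and Ito (2024) | stochastic convex | Bernstein or curvature condition | known | $\log T$ |
| **Theorem 2** | **arbitrary convex** | **almost every tilt** | **first-order** | $\log^6T$ |

Our contributions are the following.

- **A data-dependent bound that changes the rate (Theorem 1).** Regret is bounded by the flatness of cumulative costs on polylogarithmically many fixed blocks. Individual costs may be flat or nonsmooth, and different blocks may have unrelated minimizers.
- **Generic polylogarithmic regret (Theorem 2).** Besides (2) and the almost-everywhere bound, a single random tilt of size $\sigma$ gives expected regret $O(\sigma^{-1}\log^5T)$.
- **Lower bounds (Theorem 3 and Proposition 2).** The dimension $d-2a$ is exact. The smoothed bound is optimal in $\sigma$ and $T$ up to logarithms, and Theorem 1 requires randomization.

The constants hidden here are polynomial in the dimension and the condition number of the constraint. We have not optimized them.

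## 2 Related Work

**Constrained online convex optimization.** We use the feedback model of Hutchinson and Alizadeh (2025) and Zhang (2026), with the oblivious adversary of the latter. Most rounds of our algorithm are OGD-PFS steps, and the feasibility recursion in Lemma 1 is due to Hutchinson and Alizadeh. Our restarts follow the doubling idea of Streeter and McMahan (2012). Jacobsen and Cutkosky (2022) give related bounds for moving comparators.

**Fast rates and data-dependent bounds.** Besides the results in Table 1, Garber (2019) obtains logarithmic regret on polytopes when each cost is curved in expectation along a common subspace. Our measure of flatness is a relative of the modulus of continuity of Zhu et al. (2016), who adapt to it in one-dimensional stochastic optimization. Ellipsoid localization, and the use of negative regret to pay for a wrong localization, come from bandit convex optimization (Agarwal et al., 2013; Hazan and Li, 2016; Bubeck et al., 2017), where the target is $\sqrt T$ regret.

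**Genericity and smoothed analysis.** Smoothed online learning perturbs each round afresh, mainly to recover statistical rates (Rakhlin et al., 2011; Haghtalab et al., 2021). Fresh linear noise cannot remove $\sqrt T$ regret in OCO (Proposition 1). Offline, Alexandrov's theorem implies that almost every tilt of a convex problem has quadratic growth; see Bolte et al. (2011). Our Lemma 6 is a quantitative version, proved by Gaussian smoothing as in Abernethy et al. (2014).

When $\mathcal X$ is known, earlier methods give generic fast rates in two special cases. For i.i.d. costs, one can combine quadratic growth with Koolen et al. (2016). For linear costs, following the leader on (1) is a perturbed-leader method, and the stability argument of Kalai and Vempala (2005) applies. Neither argument covers arbitrary nonlinear costs. These have no mean function, and their leader cannot be computed from the observed subgradients. To our knowledge, Theorems 1 and 2 are new even for known $\mathcal X$.

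## 3 Problem Setup

### 3.1 Notation

Norms are Euclidean, $\mathcal B$ is the unit ball, and $\Pi$ denotes projection. Let $\mathcal X_\rho=\{x:g(x)\le-\rho\}$. For an interval $J$ of rounds, put
$$F_J=\sum_{t\in J}f_t,\qquad \Delta_J(x)=F_J(x)-\min_{\mathcal X}F_J .$$
The letter $C$ denotes a universal constant that may change between occurrences.

### 3.2 Protocol

Convex functions $g,f_1,f_2,\ldots:\mathbb R^d\to\mathbb R$ are fixed before play. In round $t$, the learner plays $x_t$. It then observes $f_t(x_t)$, a subgradient $\nabla f_t(x_t)$, the value $g(x_t)$, and some $s_t\in\partial g(x_t)$. The horizon is unknown.

### 3.3 Assumptions

**Assumption 1.** $\mathcal X\subseteq R\mathcal B$.

**Assumption 2.** Subgradients of each $f_t$ at points of $\mathcal X$ have norm at most $G_f$.

**Assumption 3.** Subgradients of $g$ at points of $\mathcal X$ have norm at most $G_g$.

**Assumption 4.** $g(0)\le-\alpha<0$.

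The constants are known. After a translation, these assumptions follow from those under which OGD-PFS is feasible in every round. We rescale so that $R=G_f=\alpha=1$, and write $\kappa=RG_g/\alpha\ge1$. For $\rho\in[0,1]$ and $z\in\mathcal X$,
$$(1-\rho)\mathcal X\subseteq\mathcal X_\rho,\qquad z+\frac{|g(z)|}{\kappa}\mathcal B\subseteq\mathcal X. \tag{3}$$
The first inclusion is convexity. The second holds because $g$ is $\kappa$-Lipschitz on $\mathcal X$ and vanishes on its boundary.

### 3.4 Performance Metrics

We require $g(x_t)\le0$ in every round, and measure
$$\mathrm{Reg}_T=\sum_{t\le T}f_t(x_t)-\min_{x\in\mathcal X}\sum_{t\le T}f_t(x).$$
In model (1), $v\in\frac12\mathcal B$, and the subgradients of the *base sequence* $(h_t)$ have norm at most $\frac12$ on $\mathcal X$. The base sequence may be deterministic, or random and independent of $v$ and of the learner's coins. We write $\mathsf R_T(v)$ for the expected regret at tilt $v$.

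### 3.5 Key Quantity

**Definition 1 (Flatness).** For an interval $J$ and $\lambda>0$,
$$W_J(\lambda)=\max_{x,y\in\mathcal X}\big\{\lambda\|x-y\|-\Delta_J(x)-\Delta_J(y)\big\}\in[0,2\lambda].$$

Flatness is large when two distant feasible points both nearly minimize $F_J$. Curvature of the costs, curvature of the boundary and corners of $\mathcal X$ can each make it small.

## 4 Algorithm

Epoch $k$ consists of the rounds $n\le t<2n$, where $n=2^k$. Put $q=d+1$ and $\ell=\lceil\log_2(8\kappa n)\rceil$. Let $N$ be the least power of two with $N\ge17q^2\ell$, and set
$$p=\frac1{64qN},\quad A=8\kappa^{3/2}\sqrt n,\quad P=600q^2\kappa^{3/2}\ell\sqrt n,\quad b=pP,\quad \Lambda=24qP .$$
We attach the subscript $k$ when needed. Let $k_0$ be the first epoch from which $n\ge2\kappa^3\ell N$ always holds. Then $2^{k_0}\le Cd^2\kappa^3\log^2(8d\kappa)$.

Before epoch $k_0$, the learner plays $0$. Each epoch $k\ge k_0$ is divided into a family $\mathcal J_k$ of $N$ consecutive *blocks* of length $m=n/N$. It also has an *anchor* $c=c_k\in\mathcal X$, with $c_{k_0}=0$.

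### 4.1 Anchored OGD with Polyak Feasibility Steps

**Algorithm 1 (anchor $c$).** For $r=1/A,\,2/A,\,4/A,\ldots$, run the following phase.

1. Set $\eta=r/A$, $\rho=8\kappa^3\eta$ and $z=z^0=(1-\rho)c$.
2. While $\|z-z^0\|<r$, play $z$ in the next round $t$ given to this algorithm, and update
$$z\leftarrow\Pi_H\big(z-\eta\nabla f_t(z)\big),\qquad H=\{x:g(z)+\langle s_t,x-z\rangle+\rho\le0\}.$$

Up to logarithms, its regret against $u$ is $A\|u-c\|$. The rest of the method finds good anchors.

### 4.2 Finding the Next Anchor

The first subroutine tests a point while playing only feasible points.

**Probe($y$).** Start from $z=0$ and repeat the following, using one round each time. Play $z$. If $\|y-z\|\le|g(z)|/\kappa$, return "feasible". Otherwise, if $g(z)\ge-1/n$, return the observed $s\in\partial g(z)$. Otherwise, move $z$ a distance $|g(z)|/\kappa$ toward $y$.

The second is the shallow-cut ellipsoid update (Grötschel et al., 1988). For an ellipsoid $\mathcal E=\bar\zeta+U\mathcal B\subset\mathbb R^q$, write $\|a\|_{\mathcal E}=\|U^\top a\|$.

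**Cut($a$).** With $\gamma=1/(2q)$ and $\theta(\zeta)=\langle a,\zeta-\bar\zeta\rangle/\|a\|_{\mathcal E}$, replace $\mathcal E$ by
$$\big\{\zeta:\ \|U^{-1}(\zeta-\bar\zeta)\|^2+\gamma(\theta(\zeta)+1)(\theta(\zeta)-\gamma)\le1\big\}.$$

The ellipsoid determines a *candidate* $y\in\mathbb R^d$. Given the candidate, we lift $a\in\mathbb R^d$ to $\hat a=(a,-n\langle a,y-c\rangle)\in\mathbb R^q$.

**Select.** Let $\bar\zeta=(w,\tau)\in\mathbb R^d\times\mathbb R$ be the current center, and let $e_q$ be the last basis vector.

1. If $\tau\le\|e_q\|_{\mathcal E}/(2q)$, call Cut($-e_q$) and restart Select.
2. If $\|\bar\zeta\|>1$, call Cut($\bar\zeta$) and restart Select.
3. Set $y=c+w/(n\tau)$ and run Probe($y$). If it returns a vector $s$, call Cut($\hat s$) and restart Select. Otherwise, reset $S\leftarrow0\in\mathbb R^d$ and return.

**Algorithm 2 (Scout-PFS, epoch $k$).**

1. Start a new copy of Algorithm 1 with anchor $c_k$. Let $\mathcal E$ be the unit ball of $\mathbb R^q$. Draw independent Bernoulli($p$) coins $\beta_t$ for the epoch, and call Select.
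2. In each round $t$ not used by a probe:
   - If $\beta_t=0$, give the round to Algorithm 1. This is a *main round*.
   - If $\beta_t=1$, play $y$ and add $\nabla f_t(y)$ to $S$. This is a *scout round*. If now $\|\hat S\|_{\mathcal E}\ge2qb$, call Cut($\hat S$) and then Select. We call this cut a *cost cut*.
3. Reset $S\leftarrow0$ after each block.
4. When the epoch ends, abandon any running probe. Let $c_{k+1}$ be the candidate held during the first block that contains no cut.

Cuts use no rounds and are dated to the round just played. Lemma 3 shows that the algorithm is well defined. Write $L=\log_2(8d\kappa T)$. Scout rounds and cuts cost $O(d^2)$ operations, and other rounds cost $O(d)$. The expected total is therefore $O(dT+d^4L^2)$.

## 5 Main Results

Proofs are in Appendix A.

### 5.1 Data-Dependent Regret Bound and Feasibility Guarantee

**Theorem 1.** Let Assumptions 1–4 hold, and put $\mathcal W_k=q^{-1}\max_{J\in\mathcal J_k}W_J(\Lambda_k)$. Scout-PFS has the following guarantees.

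(I) *Regret.* There is a random variable $Z\ge0$ with $\mathbb EZ\le1$ such that, for all $T$ simultaneously,
$$\mathrm{Reg}_T\le Cd^5\kappa^3L^4+\sum_{k\ge k_0:\ 2^{k+1}\le T}\mathcal W_k+Z. \tag{4}$$

(II) *Feasibility.* For every outcome of the coins, $g(x_t)\le0$ for all $t$.

The terms $\mathcal W_k$ depend only on the instance. Since $\mathcal W_k\le48P_k$, their sum is at most $Cd^2\kappa^{3/2}L\sqrt T$ in the worst case.

**Corollary 1 (Growth on blocks).** Let $\mu>0$ and $r\ge2$. Suppose each block $J$ has a point $u_J\in\mathcal X$ with $\Delta_J(x)\ge\mu|J|\,\|x-u_J\|^r$ on $\mathcal X$. Then
$$\mathbb E\,\mathrm{Reg}_T\le\mathrm{poly}(d,\kappa,L)\Big(1+\mu^{-\frac1{r-1}}T^{\frac{r-2}{2(r-1)}}\Big).$$

This is the exponent that Tsuchiya and Ito (2024) obtain for i.i.d. costs on uniformly convex sets. Here the costs are adversarial, the points $u_J$ may move arbitrarily, and $\mu$ and $r$ are unknown.

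### 5.2 Generic Regret

**Theorem 2.** For every constraint satisfying Assumptions 1, 3 and 4 and every base sequence, Scout-PFS has the following guarantees.

(I) *Smoothed regret.* If $v$ is uniform on any ball of radius $\sigma$ inside $\frac12\mathcal B$, then
$$\mathbb E\max\{\mathrm{Reg}_T,0\}\le Cd^{10}\kappa^3L^5/\sigma .$$

(II) *Almost every tilt.* For Lebesgue-almost every $v$, we have $\mathrm{Reg}_T\le O(\log^6T)$, both almost surely and in expectation.

(III) *Exceptional tilts.* For every $a\in(0,\frac12]$, the Hausdorff dimension bound (2) holds.

The constant in (II) depends on the instance, and in the almost-sure statement also on the outcome. By (III), the tilts with regret of order $\sqrt T$ have dimension at most that of a hypersurface.

### 5.3 Lower Bounds

Write $x=(x_1,x')$ and take $g(x)=2\max\{|x_1|,\|x'\|\}-1$, for which $\kappa=2$.

**Theorem 3.** For this constraint, the following bounds hold for every learner that plays in $\mathcal X$. The learner may know $\mathcal X$, $v$ and the law of the base sequence, and may see each cost in full after playing.

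(I) For every $\sigma\in(0,\frac12]$, there is a random linear base sequence such that, with $v$ uniform on $\sigma\mathcal B$,
$$\mathbb E\,\mathrm{Reg}_T\ge\frac{\sqrt d}{C\sigma}\ln\Big(1+\frac{\sigma^2T}d\Big).$$

(II) For every $a\in(0,\frac12]$, there are an i.i.d. base sequence, a constant $c_a>0$, and a set of tilts of Hausdorff dimension $d-2a$ on which $\mathsf R_T(v)\ge c_aT^a$ for all $T$.

Thus (2) is sharp, and smoothed regret cannot be constant. For $d\ge2$, the set in (II) contains tilts with $v'\ne0$. A steady push against the boundary therefore does not by itself improve the rate.

### 5.4 Properties of the Flatness Bound

**Proposition 1 (Flatness is a lower bound under noise).** Fix any $\mathcal X$ as above and any convex $f$, and let $W$ be the flatness of $Tf$. Let $f_t=f+\langle\xi_t,\cdot\rangle$ with independent $\xi_t\sim\mathcal N(0,\nu^2I)$. Every learner playing in $\mathcal X$ has $\mathbb E\,\mathrm{Reg}_T\ge\frac12W(\nu\sqrt{2T/\pi})$.

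**Proposition 2 (Randomization is necessary).** Even when $\mathcal X$ is a known square in $\mathbb R^2$, no deterministic learner in the protocol of Section 3.2 satisfies (4). This remains true if the right side is multiplied by $T^{o(1)}$.

## 6 Proof Overview

Lemma 1 shows that Algorithm 1 pays only for the distance from its anchor to the comparator $u$. It also *gains* whenever another point beats $u$ on an interval. Lemma 2 analyzes the probes.

Lemma 3 analyzes the scout. A cost cut may point away from $u$, since the costs change over time. We therefore represent $u$ by $(u-c,1/n)/\psi$, where $\psi$ measures both the anchor's error and the worst such cut. This point survives every cut.

Lemma 4 shows that the scout rounds are a representative sample. A cut that makes $\psi$ large thus exhibits an interval on which $u$ is beaten. The far more numerous main rounds turn that interval into a gain, which pays for all the scouting.

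Lemma 5 combines these facts. There are fewer cuts than blocks, so some block has no cut. On that block the candidate is nearly as good as $u$. Either $u$ is poor there, which gives another gain, or both points nearly minimize the block's cost, and flatness bounds their distance. The resulting inequality telescopes over epochs. Finally, Lemma 6 shows that flatness is rarely large as the tilt varies.

## 7 Conclusion

In every family of tilts, polynomial regret is confined to a set of positive codimension, and the optimal codimension at exponent $a$ is $2a$. It is attained with first-order feedback and no constraint violation.

Gaps remain in the lower-order factors. The smoothed regret lies between $\log T$ and $\log^5T$, and its dimension dependence lies between $\sqrt d$ and $d^{10}$. Our worst-case bound also depends on $d$, unlike that of OGD-PFS. The constants are large, and we report no experiments. Proposition 2 leaves open whether a deterministic learner can satisfy Theorem 2 by another route.

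## Appendix A: Proofs

Lemmas 1–5 concern one epoch $k\ge k_0$ with anchor $c\in\mathcal X$. Let $\mathcal M$ and $\mathcal S$ be its main and scout rounds, and put $Q=N\kappa\ell$. From $\ell\ge3$, $17q^2\ell\le N\le34q^2\ell$ and $n\ge2\kappa^3\ell N$, we get
$$64\kappa^3\le A\le n/4,\qquad m>\kappa\ell,\qquad b\ge\frac{\sqrt n}{4q}\ge1,\qquad \frac Pn\le Q .$$

### A.1 Lemma 1: Anchored Polyak Steps

**Lemma 1.** Algorithm 1 plays only feasible points. For all $u,u'\in\mathcal X$ and every interval $I$,
$$\sum_{t\in\mathcal M}\big(f_t(x_t)-f_t(u)\big)\le1+\frac{P}{25q^2}\max\{\|u-c\|,\|u'-c\|\}-\sum_{t\in\mathcal M\cap I}\big(f_t(u)-f_t(u')\big).$$
The same holds for every initial segment of $\mathcal M$.

*Proof. Feasibility.* Consider a phase with $r\le4$, so that $\rho\le\frac12$. By convexity, $H\supseteq\mathcal X_\rho$.

Let $z\in\mathcal X$ with $a=g(z)+\rho>0$. Then $2a\le1$ and
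$$g((1-2a)z)\le g(z)-2a(1+g(z))\le-\rho .$$
Hence $\operatorname{dist}(z,\mathcal X_\rho)\le2a$, whereas $\operatorname{dist}(z,H)\ge a/\kappa$. The Pythagorean inequality gives
$$\operatorname{dist}^2(\Pi_Hz,\mathcal X_\rho)\le\Big(1-\frac1{4\kappa^2}\Big)\operatorname{dist}^2(z,\mathcal X_\rho).$$
This is trivial when $a\le0$. Since $\Pi_H$ is nonexpansive, the next iterate satisfies
$$\operatorname{dist}(z^+,\mathcal X_\rho)\le\Big(1-\frac1{8\kappa^2}\Big)\operatorname{dist}(z,\mathcal X_\rho)+\eta .$$
Starting from $z^0\in\mathcal X_\rho$, induction and (3) show that every iterate is within $8\kappa^2\eta=\rho/\kappa$ of $\mathcal X_\rho$ and is feasible. Also $\|z^+-z\|\le9\kappa^2\eta\le r$, so $\|z^+-z^0\|\le2r$.

A phase can end only if $r\le2$. Thus $r\le4$ always, and there are at most $\log_2(8A)$ phases.

*Regret.* Let $u_t=u'$ on $I$ and $u_t=u$ elsewhere. Put $e=z-z^0$ and $e^+=z^+-z^0$. The usual OGD inequality against $(1-\rho)u_t\in H$ gives
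$$f_t(z)-f_t(u_t)\le\Big(\rho+\frac\eta2\Big)+\frac{\|e\|^2-\|e^+\|^2}{2\eta}+\frac{(1-\rho)\langle u_t-c,\,e^+-e\rangle}{\eta}.$$

Let $\bar r$ be the last radius used. The first terms sum to at most $9\kappa^3n\bar r/A=\frac9{64}A\bar r$, which is below $1$ if there is only one phase. The second terms have a nonpositive sum in each phase. If there are several phases, they sum to at most $-A\bar r/4$ in the penultimate one, which cancels the first terms.

On a stretch where the phase and $u_t$ are constant, the third terms sum to at most $3A\|u_t-c\|$. There are at most $\log_2(8A)+2\le\ell$ stretches, and $3A\ell=P/(25q^2)$. ∎

### A.2 Lemma 2: Safe Probing

**Lemma 2.** Probe($y$) uses at most $\kappa\ell$ rounds, all feasible. If it returns "feasible", then $y\in\mathcal X$. If it returns $s$, then $s\ne0$ and $\langle s,u-y\rangle\le0$ for all $u\in\mathcal X_{1/n}$.

*Proof.* Both feasibility claims follow from (3). The case $y=0$ is immediate. Otherwise, let $x$ be the point at which the ray from $0$ through $y$ leaves $\mathcal X$. For $z\in[0,x]$, convexity and the Lipschitz bound give
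$$\|x-z\|\le|g(z)|\le\kappa\|x-z\|.$$
Each move therefore multiplies $\|x-z\|$ by at most $1-1/\kappa$. The probe stops within $\kappa\ln(\kappa n)+2\le\kappa\ell$ rounds.

If it returns $s$ at $z$, then $\langle s,z\rangle\ge g(z)-g(0)>0$. Since $z\in[0,y]$, this gives $\langle s,z-y\rangle\le0$. Add the inequality $\langle s,u-z\rangle\le g(u)-g(z)\le0$. ∎

### A.3 Lemma 3: Localization at an Unknown Scale

Fix a time in the epoch. Call $(u,\psi)$ *admissible* if $u\in\mathcal X_{1/n}$, $\psi\ge\|u-c\|+1/n$, and $\langle S,u-y\rangle\le b\psi$ at every cost cut so far.

**Lemma 3.** For admissible $(u,\psi)$, the following hold up to that time.

(a) Every candidate satisfies $\max\{\|y-c\|,\|y-u\|\}\le3q\psi$.

(b) Whenever $\|\hat S\|_{\mathcal E}<2qb$, we have $\langle S,y-u\rangle\le2qb\psi$.

Moreover, the epoch has fewer than $N$ cuts and at most $Q$ probe rounds, and $c_{k+1}$ exists and is feasible.

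*Proof.* A cut retains every $\zeta\in\mathcal E$ with $\theta(\zeta)\le\gamma$. Take $\zeta=(u-c,1/n)/\psi$, which lies in the unit ball. The lift satisfies
$$\langle\hat a,\zeta-\bar\zeta\rangle=\langle a,u-y\rangle/\psi. \tag{5}$$
The three kinds of cut in Select retain $\zeta$, by $\zeta_q>0$, by $\|\zeta\|\le1$, and by Lemma 2, respectively. A cost cut retains it because (5) is at most $b\le\gamma\|\hat S\|_{\mathcal E}$. Thus $\zeta$ lies in every ellipsoid, and (5) gives (b).

When a candidate is chosen, $\|w\|\le1$ and
$$\frac1{n\psi}\le\tau+\|e_q\|_{\mathcal E}\le(2q+1)\tau .$$
Hence $\|y-c\|\le(2q+1)\psi$. Since $\|u-c\|\le\psi$ and $q\ge2$, (a) follows.

Completing the square shows that a cut multiplies the squared volume by
$$\frac1{1+\gamma}\Big(1+\gamma^2+\frac{\gamma^2(1-\gamma)^2}{4(1+\gamma)}\Big)^q\le\exp\Big(\frac54q\gamma^2-\gamma+\frac{\gamma^2}2\Big)\le e^{-1/(8q)} .$$

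At a cost cut, $y\in\mathcal X$ and $\|S\|\le n$. By (3) and $b\ge1$, every pair with $\|u\|\le1/(2\kappa)$ and $\psi\ge2n$ is therefore admissible at all times. The corresponding points $\zeta$ fill a cone of height $1/(2n^2)$ over a $d$-dimensional ball of radius $1/(4\kappa n)$. The ratio of the unit ball's volume to the cone's is at most $4qn^2(4\kappa n)^d\le(8\kappa n)^{q+1}$. So the number of cuts is at most
$$16q(q+1)\ln(8\kappa n)<17q^2\ell\le N .$$

There are consequently at most $N$ probes, and some block has no cut. A probe running at the start of that block ends within it, because $m>\kappa\ell$, and must return "feasible". So the candidate of that block is feasible. ∎

### A.4 Lemma 4: Representative Sampling

**Lemma 4.** With probability at least $1-n^{-4}$, the following holds for every interval $I$ inside a block and all $x,x'\in\mathcal X$. Writing $\varphi_t=f_t(x)-f_t(x')$, both
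$$\Big|\sum_{t\in I\cap\mathcal S}\varphi_t-p\sum_{t\in I}\varphi_t\Big|\quad\text{and}\quad\Big|\sum_{t\in I\cap\mathcal M}\varphi_t-(1-p)\sum_{t\in I}\varphi_t\Big|$$
are at most $\frac b{24q}\|x-x'\|+3Q$.

*Proof.* For fixed $I,x,x'$, Bernstein's inequality gives
$$\Big|\sum_{t\in I}(\beta_t-p)\varphi_t\Big|\le\sqrt{6pmq\ell}\,\|x-x'\|+4q\ell$$
except with probability $2e^{-3q\ell}$. Take a union bound over intervals and over pairs in a $1/n$-net of $\mathcal X$ of size at most $(3n)^d$. The failure probability is at most
$$2n^2(3n)^{2d}(8n)^{-4q}\le n^{-4}.$$

We have $\sqrt{6pmq\ell}\le\sqrt{\ell n}/(3N)\le\min\{n,b/(24q)\}$. Passing from the net to $\mathcal X$ thus adds at most $4$, and $4q\ell+4\le Q$. Finally, deleting the probe rounds changes either sampled sum by at most $2Q$, however those rounds were chosen. ∎

### A.5 Lemma 5: One Epoch

**Lemma 5.** Assume the event of Lemma 4, and let $u\in\mathcal X_{1/n}$. The regret $\mathcal R$ against $u$ on any initial segment of the epoch satisfies
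$$\mathcal R\le\tfrac P2\|u-c\|+CQ/p. \tag{6}$$
For the whole epoch,
$$\mathcal R+P\|u-c_{k+1}\|\le\tfrac P2\|u-c\|+\mathcal W_k+CQ/p. \tag{7}$$

*Proof.* Put $D=\|u-c\|+1/n+24Q/b$, so that $PD\le P\|u-c\|+25Q/p$. Let $\psi$ be the least number $\psi\ge D$ for which $(u,\psi)$ is admissible at the end of the segment. By Lemma 3(a), the error in Lemma 4 for $u$ and a feasible candidate is at most $b\psi/8+3Q\le b\psi/4$.

*Scout and probe rounds.* The resets of $S$ divide the scout rounds into at most $2N$ groups. Apply convexity and Lemma 3(b) just before the last round of a group. The group's regret is then at most $2qb\psi+2$. Probe rounds cost at most $2Q$ in total. Writing $\mathcal R_{\mathcal M}$ for the regret on main rounds, we obtain
$$\mathcal R\le\mathcal R_{\mathcal M}+P\psi/16+CQ. \tag{8}$$

*The gain from a cut against $u$.* We claim that
$$\mathcal R_{\mathcal M}\le1+\frac{P\psi}{16}-\frac P2(\psi-D). \tag{9}$$
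If $\psi=D$, use Lemma 1 with $u'=u$. Otherwise, some cost cut has $\langle S,u-y\rangle=b\psi$. Let $I$ be the interval over which this $S$ was accumulated. It lies inside a block. By convexity,
$$\sum_{t\in I\cap\mathcal S}\big(f_t(u)-f_t(y)\big)\ge b\psi .$$
Lemma 4 gives first $F_I(u)-F_I(y)\ge\frac34P\psi$, and then
$$\sum_{t\in I\cap\mathcal M}\big(f_t(u)-f_t(y)\big)\ge\Big(\frac34-p\Big)P\psi\ge\frac{P\psi}2 .$$
Apply Lemma 1 with $u'=y$. Its distance term is at most $3P\psi/(25q)\le P\psi/16$, which proves (9). Together, (8) and (9) give (6).

*The gain from the block without a cut.* Now consider the whole epoch. Let $J$ be the block that defines $c_{k+1}$, and let $u_J$ minimize $F_J$ on $\mathcal X$. Put $W=W_J(\Lambda)$ and $\Delta=\Delta_J(u)$. Definition 1 gives $\Lambda\|u-u_J\|\le W+\Delta$. Lemmas 1 and 4, with $I=J$ and $u'=u_J$, give
$$\mathcal R_{\mathcal M}\le\frac{PD}2+P\|u-u_J\|-(1-p)\Delta+CQ\le\frac{PD}2+\frac W{24q}-\frac\Delta2+CQ .$$
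Average this with (9) and use (8):
$$\mathcal R\le\frac{PD}2-\frac5{32}P\psi-\frac\Delta4+\frac W{48q}+CQ. \tag{10}$$

*The new anchor.* At the end of $J$, the vector $S$ is the sum of the subgradients at $c_{k+1}$ over $J\cap\mathcal S$, and it has triggered no cut. Convexity and Lemmas 3(b) and 4 yield
$$F_J(c_{k+1})-F_J(u)\le(2q+\tfrac14)P\psi\le3qP\psi .$$
By Definition 1, $\Lambda\|u-c_{k+1}\|\le W+2\Delta+3qP\psi$. Dividing by $24q$,
$$P\|u-c_{k+1}\|\le\frac W{24q}+\frac\Delta{12q}+\frac{P\psi}8 .$$
Adding this to (10) proves (7). ∎

### A.6 Proofs of Theorem 1 and Corollary 1

*Theorem 1.* Feasibility follows from Lemmas 1–3 by induction over epochs.

Fix $x^\star\in\mathcal X$ and put $\Phi_k=\frac12P_k\|x^\star-c_k\|$. In epoch $k$, apply Lemma 5 to $u=(1-1/n)x^\star$. Replacing $u$ by $x^\star$ changes the regret by at most $1$ and each distance by at most $1/n$. Since $P_{k+1}\le2P_k$, the regret of a complete epoch is at most
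$$\Phi_k-\Phi_{k+1}+\mathcal W_k+CQ_k/p_k+Z_k .$$
Here $Z_k=2n_k+2P_k$ if the event of Lemma 4 fails, and $Z_k=0$ otherwise. By (6), the epoch containing $T$ contributes at most $\Phi_k+CQ_k/p_k+Z_k$.

Sum these bounds. We have $Q_k/p_k\le Cd^5\kappa L^3$, and there are at most $L$ epochs. The initial rounds and $\Phi_{k_0}$ contribute at most $Cd^3\kappa^3L^2$. Finally, $P\le6n^{3/2}$ and $n\ge2^{10}$, so $Z=\sum_kZ_k$ has mean at most $\sum_k14n_k^{-5/2}\le1$. ∎

*Corollary 1.* By the triangle inequality through $u_J$,
$$W_J(\Lambda)\le2\max_{s\ge0}(\Lambda s-\mu ms^r)\le2\Lambda\Big(\frac\Lambda{\mu m}\Big)^{1/(r-1)} .$$
Substitute this into (4). ∎

### A.7 Lemma 6: Flatness Is Rare

**Lemma 6.** Let $\phi:\mathbb R^d\to\mathbb R$ be convex and $1$-Lipschitz, and put
$$\Omega_\varepsilon(v)=\max_{\|e\|\le\varepsilon}\{\phi(v+e)+\phi(v-e)-2\phi(v)\}.$$

(a) The average of $\Omega_\varepsilon$ over any ball of radius $\sigma$ is at most $2d\varepsilon^2/\sigma$.

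(b) If $\|v-\tilde v\|\le\varepsilon$, then $\Omega_\varepsilon(v)\le2\Omega_{2\varepsilon}(\tilde v)$.

*Proof.* (a) The expression $\chi(e)$ in braces is convex and even. Its maximum is attained at $\varepsilon e$ for some unit vector $e$. For a standard Gaussian vector $z$ and $s>0$, two applications of Jensen's inequality give
$$\mathbb E\chi(sz)\ge\mathbb E\chi(s|\langle z,e\rangle|e)\ge\chi(s\sqrt{2/\pi}\,e).$$
Therefore
$$\Omega_\varepsilon(v)\le2\big(\mathbb E\phi(v+\varepsilon\sqrt{\pi/2}\,z)-\phi(v)\big). \tag{11}$$
For $s>0$, the function $\phi_s(v)=\mathbb E\phi(v+\sqrt s\,z)$ is smooth and $1$-Lipschitz, and $\partial_s\phi_s=\frac12\operatorname{div}\nabla\phi_s$. By the divergence theorem, the average of $\operatorname{div}\nabla\phi_s$ over the ball is at most $d/\sigma$. Integrate over $0<s\le\pi\varepsilon^2/2$.

(b) Subtract from $\phi$ a supporting affine function at $\tilde v$, which leaves $\Omega$ unchanged. Then $\phi\ge0$ everywhere, and $\phi\le\Omega_{2\varepsilon}(\tilde v)$ on $\tilde v+2\varepsilon\mathcal B$. The claim follows. ∎

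### A.8 Proof of Theorem 2

For a block $J$, take
$$\phi(v)=\max_{x\in\mathcal X}\Big\{-\frac1m\sum_{t\in J}h_t(x)-\langle v,x\rangle\Big\}.$$
This function is convex and $1$-Lipschitz. At tilt $v$, we have $m(\phi(v+e)-\phi(v))=\max_{x\in\mathcal X}\{-\Delta_J(x)-m\langle e,x\rangle\}$. Hence
$$W_J(\lambda)=m\,\Omega_{\lambda/m}(v). \tag{12}$$

(I) Bound the maximum over blocks by the sum, and apply Lemma 6(a) conditionally on the base sequence:
$$\mathbb E\mathcal W_k\le\frac{2N^2\Lambda^2}{n\sigma}\le\frac{Cd^{10}\kappa^3\ell^4}\sigma .$$
Now take expectations in (4), whose right side is nonnegative.

(II) Take $v$ uniform on $\frac12\mathcal B$. By the last display, $Y=\sum_kk^{-6}\mathcal W_k$ has finite mean. So $\mathbb E[Y\mid v]<\infty$ for almost every $v$. The sum in (4) is at most $Y\log_2^6T$.

(III) Fix $0<a'<a$. Let $B_k$ be the set of $v\in\frac12\mathcal B$ at which $\mathbb E\sum_{J\in\mathcal J_k}W_J(\Lambda_k)\ge n_k^{a'}$. By (4), every tilt in the set in (2) lies in infinitely many $B_k$.

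Put $\varepsilon_k=\Lambda_k/m_k=n_k^{-1/2+o(1)}$. By Lemma 6(b), we have $\mathbb E\sum_JW_J(2\Lambda_k)\ge n_k^{a'}/2$ throughout the $\varepsilon_k$-neighborhood of $B_k$. For large $k$, this neighborhood lies in $\mathcal B$. Lemma 6(a) and Markov's inequality bound its volume by $n_k^{-a'+o(1)}=\varepsilon_k^{2a'-o(1)}$.

A maximal packing therefore gives a cover of $B_k$ by at most $\varepsilon_k^{-(d-2a')-o(1)}$ balls of radius $2\varepsilon_k$. For $s>d-2a'$, the $s$th powers of all these radii, over all $k$, have a finite sum. So $\limsup_kB_k$ has zero $s$-dimensional Hausdorff measure. Let $a'\uparrow a$. ∎

### A.9 Proof of Theorem 3

Both base sequences depend only on $x_1$. Since $\mathcal X$ is a product, the other coordinates contribute nonnegative regret, and we drop them.

(I) Put $\tau=\sigma/\sqrt d$. Draw $\theta$ with density $\tau^{-1}\cos^2(\pi\theta/(2\tau))$ on $[-\tau,\tau]$. Given $\theta$, let $\xi_t$ be independent signs with mean $\theta$, and set $h_t(x)=\xi_tx_1/2$.

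Let $\theta_t=\mathbb E[\theta\mid\xi_1,\ldots,\xi_{t-1}]$ and $\chi(z)=\mathbb E_v|v_1+z/2|$. The learner's expected cost in round $t$ is at least $-\frac12\mathbb E\chi(\theta_t)$. The expected cost of the best fixed point is at most $-\frac T2\mathbb E\chi(\theta)$.

The density of $v_1$ is proportional to $(1-s^2/\sigma^2)^{(d-1)/2}$ and is at least $1/(C\tau)$ for $|s|\le\tau/2$. Thus $\chi''\ge1/(C\tau)$ on $[-\tau,\tau]$, and
$$\mathbb E\,\mathrm{Reg}_T\ge\frac1{C\tau}\sum_{t\le T}\mathbb E(\theta-\theta_t)^2 .$$
By the van Trees inequality (Gill and Levit, 1995), the mean squared error is at least the reciprocal of the sum of the prior's Fisher information and the sample's expected Fisher information. These are $\pi^2/\tau^2$ and at most $\frac43(t-1)$. Summing over $t$ proves (I).

(II) Let $K\subset[0,\frac14]$ be a two-piece self-similar Cantor set of dimension $1-2a$, or a single point if $a=\frac12$. Its natural probability measure $\mu$ satisfies $\mu([w-\varepsilon,w+\varepsilon])\ge\frac12\varepsilon^{1-2a}$ for $w\in K$ and $\varepsilon\le1$. Define
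$$\phi(w)=\frac12\int|w-z|\,\mu(dz),\qquad h(x_1)=\max_{0\le w\le1/4}\{-wx_1-\phi(w)\}.$$
The function $h$ is convex and $\frac14$-Lipschitz. Since $\phi$ has slopes $\pm\frac12$ outside $[0,\frac14]$, its conjugate $\phi^*$ has domain $[-\frac12,\frac12]$, and $h(x_1)=\phi^*(-x_1)$ there. Biconjugation gives
$$\min_{|x_1|\le1/2}\{h(x_1)+wx_1\}=-\phi(w)\qquad\text{for all }w\in\mathbb R .$$

Let $h_t(x)=h(x_1)+\xi_tx_1/4$ with independent fair signs, and put $\bar\xi=\sum_{t\le T}\xi_t/(4T)$. The learner's expected cost per round is at least $-\phi(v_1)$. By the symmetry of $\bar\xi$,
$$\mathsf R_T(v)\ge T\big(\mathbb E\phi(v_1+\bar\xi)-\phi(v_1)\big)=\frac T2\int\mathbb E\max\{|\bar\xi|-|v_1-z|,0\}\,\mu(dz).$$
With $\varepsilon=1/(16\sqrt T)$, Khintchine's inequality gives $\mathbb E|\bar\xi|\ge2\varepsilon$. For $v_1\in K$, the right side is therefore at least $\frac14T\varepsilon^{2-2a}=c_aT^a$. The set $\{v:v_1\in K,\ \|v'\|\le\frac14\}$ has dimension $d-2a$. ∎

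### A.10 Proofs of the Propositions

*Proposition 1.* Let $\phi(v)=\max_{x\in\mathcal X}\{-f(x)-\langle v,x\rangle\}$. The learner's expected total cost is at least $-T\phi(0)$. That of the best fixed point is $-T\,\mathbb E\phi(\nu z/\sqrt T)$, with $z$ standard Gaussian. Apply (11) and (12). ∎

*Proposition 2.* Constant rescalings are immaterial, so take $\mathcal X=[-1,1]^2$ and $G_f=3$. Suppose such a learner exists, and let $T$ be large. On every sequence, it then has $\mathrm{Reg}_t\le T^{0.55}$ for all $t\le T$.

Put $\delta=T^{-0.3}$ and $M=\lceil T^{0.95}\rceil$. Let $z_t$ alternate between $\delta$ and $-\delta$ on consecutive segments of $M$ rounds. Give the learner linear costs with gradients
$$a_t=\big(\xi_t,\ \delta\operatorname{sgn}(x_{t,2}-z_t)\big),\qquad \xi_t\in\{\pm1\},\quad \operatorname{sgn}0=1 .$$
The learner is deterministic, so this sequence can be fixed before play. Note that $a_{t,2}x_{t,2}\ge-\delta^2$.

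For fair random signs, $Y=\sum_{t\le T}\xi_tx_{t,1}+|\sum_{t\le T}\xi_t|$ has mean at least $\sqrt T/2$. By Azuma's inequality, with probability $1-o(1/T)$ all partial sums of $\xi_t$ and of $\xi_tx_{t,1}$ are at most $T^{0.55}$ in absolute value. Fix signs with this property and with $Y\ge\sqrt T/3$.

The regret bound against $(0,\pm1)$ forces $|\sum_{s\le t}a_{s,2}|\le3T^{0.55}$ for all $t\le T$. Since $\delta M\ge T^{0.65}$, each sign of $a_{t,2}$ occurs at least $M/3$ times in every full segment. So every interval $J\subseteq[1,T]$ with $|J|\ge6M$ has at least $|J|/12$ rounds with $x_{t,2}\ge\delta$, and at least $|J|/12$ with $x_{t,2}\le-\delta$.

Let $u=(-\operatorname{sgn}\sum_{t\le T}\xi_t,\,0)$, and replace the costs by
$$f_t(x)=\langle a_t,x\rangle+\operatorname{dist}(x,[u,x_t]).$$
The same feedback is valid at $x_t$, so the plays are unchanged. Hence $\mathrm{Reg}_T\ge\sqrt T/3-T^{0.4}$.

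If $x_2\le0$ and $x_{t,2}\ge\delta$, the angle between $x-u$ and $x_t-u$ is at least $\arcsin(\delta/3)$. Thus $\operatorname{dist}(x,[u,x_t])\ge\frac\delta3\|x-u\|$. The case $x_2\ge0$ is symmetric. For $|J|\ge6M$, it follows that
$$F_J(x)-F_J(u)\ge\big(\delta|J|/36-8T^{0.55}\big)\|x-u\|\ge T^{0.6}\|x-u\|.$$
Such blocks have $W_J(\Lambda_k)=0$. Epochs with shorter blocks have length at most $T^{0.95+o(1)}$ and contribute at most $T^{0.475+o(1)}$ to (4). This contradicts the lower bound on $\mathrm{Reg}_T$. ∎
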